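# STRONG VERSUS WEAK CONVERGENCE OF A MANN-TYPE ALGORITHM FOR $k$-STRICT PSEUDO-CONTRACTIONS: THE ROLE OF THE STEPS AND THE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mann-type algorithm of Cho, Kang, Qin and Shang for finitely many strict pseudo-contractions with a common fixed point in a Hilbert space converges weakly for all admissible steps $\lambda_n$ and all positive weights. We study the parameters for which, for a given family, it converges in norm from every starting point and starting index. The steps matter only through the order of growth of $\sum_{j<n}\lambda_j(1-\lambda_j)$ as a function of $\sum_{j<n}\lambda_j$, and in a separable space the successful weights form a $G_\delta$ set. For countably many step sequences there is no other restriction: every pattern of success and failure compatible with these two facts is produced by one family on $\ell^2$. For example, steps tending to $1$ may succeed when every constant step fails, and two nonexpansive mappings may give norm convergence exactly for irrational weights.

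*Mathematics Subject Classification:* 47H09, 47H10, 47J25.

*Key words and phrases:* Mann iteration, Strict pseudo-contraction, Strong convergence, Asymptotic equivalence, Counterexample.

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space, $K\subset H$ is nonempty, closed and convex, $P_K$ is the metric projection onto $K$, and $F(T)$ is the fixed point set of a mapping $T$. Given $k\in[0,1)$, one calls $T:K\to H$ a *$k$-strict pseudo-contraction* when

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in K.\tag{1.1}$$

This is equivalent to the nonexpansiveness of $kI+(1-k)T$.

Mann's process [14] was applied to these mappings by Browder and Petryshyn [7] with a constant step, and by Rhoades [18] with variable steps on compact sets. Marino and Xu [15] proved weak convergence under a divergent series condition. Acedo and Xu [1] treated finite families, and Zhou [19] treated non-self mappings. Cho, Kang, Qin and Shang [8] combined the last two settings.

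To state their result, call $\lambda=\{\lambda_n\}_{n\ge0}\subset(0,1]$ a *control* if $\sum_n\lambda_n(1-\lambda_n)=\infty$, and put
$$\Delta=\Big\{\eta\in(0,1]^N:\ \sum_{i=1}^N\eta_i=1\Big\}.$$
Let $T_1,\dots,T_N:K\to H$ be $k$-strict pseudo-contractions with $F=\bigcap_iF(T_i)\ne\emptyset$. For $\eta\in\Delta$, consider

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nR_\eta x_n,\qquad R_\eta=P_K\Big(kI+(1-k)\sum_{i=1}^N\eta_iT_i\Big).\tag{1.2}$$

**Theorem C** ([8, Theorem 2.1 and its proof]). *The mapping $R_\eta$ is nonexpansive and $F(R_\eta)=F$. For every control, each sequence (1.2) converges weakly to a point of $F$.*

In [8] the parameter is $\alpha_n=1-\lambda_n$. The printed statement also asks for $\alpha_n\ge k$, but the proof, a reduction to Reich's theorem [17], does not use this.

To obtain norm convergence, the authors of [8] add a viscosity term. Some modification is needed in general, by the example of Genel and Lindenstrauss [11]. Further examples are due to Hundal [12] and to Bauschke and Tung [6]. However, (1.2) has two free parameters, $\lambda$ and $\eta$. We ask how far Theorem C can be improved, for a given family, by choosing them well.

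Two kinds of results suggest that the choice is immaterial. For linear mappings every control gives norm convergence. This is due to Baillon, Bruck and Reich [3] for constant steps and, after [5], to Bartz, Bauschke and Gao [4] in general. For nonlinear mappings, the theory of almost-orbits transfers convergence between the iteration with square-summable steps and the associated differential equation; see Peypouquet and Sorin [16, Section 8] and Contreras and Peypouquet [10]. We know of no earlier example in which one choice of parameters gives norm convergence from all starting points and another does not.

Call the pair $(\lambda,\eta)$ *strong* if, for every $m\ge0$ and every $x_m\in K$, the sequence $\{x_n\}_{n\ge m}$ in (1.2) converges in norm. Allowing every $m$ makes this a property of the tail of $\lambda$. Put
$$E(\lambda)=\{\eta\in\Delta:(\lambda,\eta)\text{ is strong}\}.$$
Let $t_n=\sum_{j<n}\lambda_j$. Define $V_\lambda:[0,\infty)\to[0,\infty)$ by
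$$V_\lambda(t_n)=\sum_{j<n}\lambda_j(1-\lambda_j)$$
and linear interpolation. This function is nondecreasing, unbounded and $1$-Lipschitz. Two controls are *equivalent*, written $\lambda\sim\mu$, if for some $C\ge1$

$$C^{-1}(1+V_\lambda(t))\le1+V_\mu(t)\le C(1+V_\lambda(t)),\quad\forall t\ge0.\tag{1.3}$$

In this paper we prove that $E(\lambda)$ depends only on the class of $\lambda$, and that it is a $G_\delta$ set if $H$ is separable (Theorem 2.1). Our main result is the converse (Theorem 2.2): arbitrary $G_\delta$ sets, assigned to countably many inequivalent controls, are the sets $E(\lambda)$ of a single family on $\ell^2$. In particular, of two inequivalent controls, each succeeds for some mapping for which the other fails.

We use three known lemmas. A *$\lambda$-sequence* of $R$ is a sequence $\{x_n\}_{n\ge m}$ with $x_{n+1}=(1-\lambda_n)x_n+\lambda_nRx_n$.

**Lemma 1.1** (see [17]). *Let $R:K\to K$ be nonexpansive, $p\in F(R)$, and $\lambda$ a control. Let $\{x_n\}_{n\ge m}$ and $\{x_n'\}_{n\ge m}$ be $\lambda$-sequences of $R$. Then:*

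(1) *$\|x_n-x_n'\|$, $\|x_n-p\|$ and $\operatorname{dist}(x_n,F(R))$ are nonincreasing.*

(2) *$r_n=\|x_n-Rx_n\|$ is nonincreasing, and $\sum_{n\ge m}\lambda_n(1-\lambda_n)r_n^2\le\|x_m-p\|^2$.*

(3) *$\{x_n\}$ converges weakly to some $q\in F(R)$, and $\|x_n-q\|\le2\operatorname{dist}(x_n,F(R))$.*

The last inequality holds because $\|q-p\|\le\|x_n-p\|$ for all $p\in F(R)$.

**Lemma 1.2.** *Let $g\ge0$ be a nonincreasing step function on $[0,t]$. Let $A,B$ be Lipschitz functions with $A(0)=B(0)=0$ and $A\le B+c$. Then $\int_0^tg\,dA\le\int_0^tg\,dB+c\,g(0)$.*

Indeed, $g$ is a nonnegative combination of indicators of initial intervals, with coefficients adding up to $g(0)$.

**Lemma 1.3.** *If a finite sum $Z$ of independent Bernoulli variables has variance $v>0$, then $\Pr(Z=l)\le v^{-1/2}$ for every $l$.*

This follows by Fourier inversion, since $|1-s+se^{i\theta}|\le\exp(-2s(1-s)\theta^2/\pi^2)$ for $s\in[0,1]$ and $|\theta|\le\pi$.

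## 2. Main Results

We first compare two sequences with different controls. The Kobayashi-type inequality of Vigeral (see [16, (14)]) does this in terms of an initial residual. We need an estimate that takes account of the decay of both residuals.

**Lemma 2.1.** *Let $R:K\to K$ be nonexpansive, $\{x_n\}_{n\ge0}$ a $\lambda$-sequence and $\{y_m\}_{m\ge0}$ a $\mu$-sequence. Put $s_m=\sum_{j<m}\mu_j$. For $t\in[t_n,t_{n+1})\cap[s_m,s_{m+1})$, let*
$$u(t)=x_n-Rx_n,\quad v(t)=y_m-Ry_m,\quad x(t)=x_n-(t-t_n)u(t),\quad y(t)=y_m-(t-s_m)v(t).$$
*Then, for all $t\ge0$,*
$$\|x(t)-y(t)\|^2\le\|x_0-y_0\|^2+\tfrac12\|u(0)\|\|v(0)\|+\int_0^t\|u\|\|v\|\,d(V_\lambda+V_\mu).\tag{2.1}$$

*Proof.* Write $\sigma=t-t_n$ and $\tau=t-s_m$. The function
$$D(t)=\|x(t)-y(t)\|^2+\sigma(\lambda_n-\sigma)\|u\|^2+\tau(\mu_m-\tau)\|v\|^2$$
is continuous and dominates $\|x(t)-y(t)\|^2$. Nonexpansiveness gives $2\langle u-v,x_n-y_m\rangle\ge\|u-v\|^2$. Hence, away from the grid points,
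$$\begin{aligned}D'&=-2\langle u-v,x_n-y_m\rangle+\lambda_n\|u\|^2+\mu_m\|v\|^2-2(\sigma+\tau)\langle u,v\rangle\\&\le2(1-\sigma-\tau)\langle u,v\rangle.\end{aligned}$$

Cut $[0,t]$ at the points of both grids, and consider a piece of length $\ell$. At its left endpoint one of $\sigma,\tau$ vanishes, and the other has a value $s$ with $s+\ell\le1$. The integral of $1-\sigma-\tau$ over the piece is therefore $\ell(1-s-\ell)\ge0$. Since $u$ and $v$ are constant on each piece,
$$D(t)\le D(0)+\int_0^t\|u\|\|v\|\,d\Omega,\qquad\Omega(t)=2\int_0^t(1-\sigma-\tau).$$
Direct integration gives
$$\Omega(t)=V_\lambda(t)+V_\mu(t)+\sigma(\lambda_n-\sigma)+\tau(\mu_m-\tau)\le V_\lambda(t)+V_\mu(t)+\tfrac12.$$
The function $\|u\|\|v\|$ is nonincreasing, because
$$\|x_{n+1}-Rx_{n+1}\|\le\|x_{n+1}-Rx_n\|+\|x_n-x_{n+1}\|=\|x_n-Rx_n\|,$$
and likewise for $\{y_m\}$. Lemma 1.2 now gives (2.1). ∎

**Theorem 2.1.** *Let $T_1,\dots,T_N:K\to H$ be $k$-strict pseudo-contractions with a common fixed point, and let $\lambda,\mu$ be controls.*

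(1) *If $\lambda\sim\mu$, then $E(\lambda)=E(\mu)$.*

(2) *If $H$ is separable, then $E(\lambda)$ is a $G_\delta$ subset of $\Delta$.*

*Proof.* (1) Let $\eta\in E(\mu)$ and $p\in F$. Let $\{x_n\}$ be a $\lambda$-sequence of $R_\eta$, with residuals $r_n$. Put $w_n=1+V_\lambda(t_n)$ and
$$\delta_n=\sum_{j\ge n}\lambda_j(1-\lambda_j)r_j^2+w_nr_n^2.$$
By Lemma 1.1(2), $r_n\to0$ and $(w_n-w_l)r_n^2\le\sum_{j\ge l}\lambda_j(1-\lambda_j)r_j^2$ for $l\le n$. Hence $\delta_n\to0$.

Fix $n$, choose $m$ with $s_m\le t_n<s_{m+1}$, and start a $\mu$-sequence at $y_m=x_n$. We apply Lemma 2.1 to the tails $\lambda'=\{\lambda_{n+j}\}_j$ and $\mu'=\{\mu_{m+j}\}_j$. Here $V_{\lambda'}(t)=V_\lambda(t_n+t)-V_\lambda(t_n)$, and similarly for $\mu'$. From (1.3),
$$V_{\mu'}(t)\le V_\mu(t_n+t)\le CV_{\lambda'}(t)+Cw_n,$$
$$V_{\lambda'}(t)\le1+V_\lambda(s_m+t)\le CV_{\mu'}(t)+C^2w_n.$$
Since $\|u(0)\|=\|v(0)\|=r_n$, Lemmas 1.1(2) and 1.2 yield
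$$\int_0^\infty\|u\|^2\,d(V_{\lambda'}+V_{\mu'})\le(1+C)\delta_n,$$
$$\int_0^\infty\|v\|^2\,d(V_{\lambda'}+V_{\mu'})\le(1+C)\|x_n-p\|^2+C^2\delta_n.$$
The first bound tends to $0$ and the second stays bounded. By (2.1) and the Cauchy–Schwarz inequality, $\sup_t\|x(t)-y(t)\|\le\varepsilon_n$ with $\varepsilon_n\to0$.

As $(\mu,\eta)$ is strong, $y(t)$ converges in norm to a point of $F$. Thus $\lim_j\operatorname{dist}(x_j,F)\le\varepsilon_n$ for every $n$, and $\{x_j\}$ converges in norm by Lemma 1.1(3). This proves $E(\mu)\subset E(\lambda)$. The other inclusion follows by symmetry.

(2) Fix a countable dense subset of $K$. By Lemma 1.1, $\eta\in E(\lambda)$ if and only if, for every $m$, every $x_m$ in this subset and every $l\ge1$, there is $n$ with $\operatorname{dist}(x_n,F)<1/l$. Each $x_n$ is continuous in $\eta$, so these are countably many open conditions. ∎

We turn to the examples. As in Baillon [2] and Hundal [12], an orbit will pass through infinitely many finite-dimensional pieces at decreasing speeds. Here each piece is a shift along which a rectangular pulse travels. By time $t$, averaging has spread the pulse over a distance of order $\sqrt{V_\lambda(t)}$, so its width decides whether it survives. What survives is collected into a new pulse in the next piece. The use of Bernoulli sums to describe the averaging is standard; see [9].

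**Blocks.** Let $d=N+1$. Give $\mathbb R^d$ its Euclidean norm $|\cdot|$ and the standard basis $e_0,\dots,e_N$. For $\xi,c\in\mathbb R^d$, put
$$\xi*c=\Big(\sqrt{\xi_a^2+c_a^2}\Big)_{a=0}^N\in\mathbb R_+^d.$$
This operation is a nonexpansive, norm-preserving map on $\mathbb R^d\oplus\mathbb R^d$, and $0*c=c$ exactly when $c\in\mathbb R^d_+$.

A *block* $B$ consists of:

- positive integers $W_0,\dots,W_N$ and an integer $L>W:=\max_aW_a$;
- orthogonal $d\times d$ matrices $O_1,\dots,O_N$;
- a positively homogeneous nonexpansive map $\Phi:\mathbb R^d\to\mathbb R^d$.

Its space is $Y=(\mathbb R^d)^L$, with elements $y=(y(1),\dots,y(L))$. Define
$$S_iy=\big(0,y(1),\dots,y(W-1),O_iy(W),\dots,O_iy(L-1)\big).$$
Let $U:\mathbb R^d\to Y$ be the linear isometry for which $(Ue_a)(l)=W_a^{-1/2}e_a$ if $l\le W_a$, and $(Ue_a)(l)=0$ otherwise. With $\varepsilon(B)=(2/\min_aW_a)^{1/2}$, we have
$$\|S_iy\|^2+|y(L)|^2=\|y\|^2,\qquad\|S_iUc-Uc\|\le\varepsilon(B)|c|.\tag{2.2}$$

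For $\eta$ in the closed simplex $\bar\Delta$, a subscript $\eta$ denotes the weighted mean, as in $S_\eta=\sum_i\eta_iS_i$. Then
$$(S_\eta^{\,l}Ue_a)(L)=\begin{cases}W_a^{-1/2}O_\eta^{L-W}e_a,&L-W_a\le l<L,\\0,&\text{otherwise}.\end{cases}\tag{2.3}$$

Finally, define $M:\mathbb R^d\oplus Y\to Y$ by
$$M(\xi,y)=y-UU^*y+U(\xi*U^*y).$$
The map $M$ is nonexpansive and norm-preserving, and $M(\xi,Uc)=U(\xi*c)$. If $y(1),\dots,y(W)\in\mathbb R^d_+$, then $M(0,y)=y$.

**Chains.** Let $B_1,B_2,\dots$ be blocks, and mark the data of $B_j$ by the index $j$. On the Hilbert sum $H=\bigoplus_jY_j$, with elements $x=(x^1,x^2,\dots)$, define
$$(R_ix)^j=M_j(\xi^{j-1},S_{j,i}x^j),\qquad\xi^0=0,\quad\xi^j=\Phi_j(x^j(L_j)).\tag{2.4}$$
Then $R_\eta=\sum_i\eta_iR_i$ is the mapping in (1.2) for $K=H$, $k=0$ and $T_i=R_i$.

The *truncation* $R_i^{(j)}$ acts on $H_j=Y_1\oplus\dots\oplus Y_j\oplus\mathbb R^d$. It is given by (2.4) in the first $j$ components and by $b\mapsto\xi^j*b$ in the last. We embed $H_j$ isometrically in $H$ by
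$$\iota_j(x^1,\dots,x^j,b)=(x^1,\dots,x^j,U_{j+1}b,0,0,\dots).$$

**Lemma 2.2.** *The mappings $R_i$ and $R_i^{(j)}$ are nonexpansive and positively homogeneous. For $\eta\in\bar\Delta$, we have $F(R_\eta)=\{0\}$, $F(R_\eta^{(j)})=\{0\}\times\mathbb R_+^d$ and*
$$\|R_\eta\iota_jz-\iota_jR^{(j)}_\eta z\|\le\varepsilon(B_{j+1})\|z\|,\quad\forall z\in H_j.\tag{2.5}$$

*Proof.* Homogeneity is clear. Nonexpansiveness follows by summing over the components, using that of $M_j$ and $\Phi_j$ and the first relation in (2.2).

Suppose that $R_\eta x=x$. Since $\|R_ix\|\le\|x\|$, strict convexity gives $R_ix=x$ for some $i$. Assume $x\neq0$, and let $y$ be its first nonzero component. In that block, $y=M(0,S_iy)$. Comparing norms gives $y(L)=0$. By the form of $M$, we also have $y=S_iy+Uc$ for some $c$. As $S_i$ is nilpotent, $y=\sum_{l\ge0}S_i^{\,l}Uc$, and (2.3) gives
$$0=y(L)=O_i^{L-W}\sum_a\sqrt{W_a}\,c_ae_a.$$
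Hence $c=0$ and $y=0$, a contradiction. For a truncation, the same argument shows that the first $j$ components of a fixed point vanish. The remaining condition is $b=0*b$.

Let $z=(x^1,\dots,x^j,b)$. Since $(U_{j+1}b)(L_{j+1})=0$, the vectors $R_i\iota_jz$ and $\iota_jR_i^{(j)}z$ can differ only in component $j+1$. There they equal $M_{j+1}(\xi^j,S_{j+1,i}U_{j+1}b)$ and $M_{j+1}(\xi^j,U_{j+1}b)$. Thus (2.5) follows from (2.2). ∎

Consider a single block, a pair $\nu=(\lambda,\eta)$, an index $m$ and $c\in\mathbb R_+^d$. Start the $\lambda$-sequence of $R_\eta^{(1)}$ at $(Uc,0)\in Y\oplus\mathbb R^d$ at index $m$. By Lemmas 1.1 and 2.2, it converges to a point $(0,\Theta_{\nu,m}(c))$ with $\Theta_{\nu,m}(c)\in\mathbb R^d_+$.

A *rule* consists of a set $Q$ of pairs and maps $\Psi_\nu:\mathbb R_+^d\to\mathbb R_+^d$, $\nu\in Q$, with $|\Psi_\nu(c)|\le|c|$. We call it *realizable* if, for every $m\ge0$ and $\delta>0$, some block $B$ satisfies
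$$\varepsilon(B)\le\delta,\qquad|\Theta_{\nu,m}(c)-\Psi_\nu(c)|\le\delta|c|,\quad\forall\nu\in Q,\ c\in\mathbb R_+^d.\tag{2.6}$$

**Lemma 2.3.** *The following rules are realizable.*

(a) *Let $\Lambda_0$ be a finite set of controls, $A_1,\dots,A_N$ skew-symmetric matrices, and $\Phi:\mathbb R^d\to\mathbb R^d$ positively homogeneous and nonexpansive. Take $Q=\Lambda_0\times\Delta$ and*
$$\Psi_{(\lambda,\eta)}(c)=0*\Phi(e^{A_\eta}c).$$

(b) *Let $\lambda,\mu$ be controls for which $(1+V_\mu)/(1+V_\lambda)$ is unbounded, and let $\Pi$ be the projection onto a set of coordinates, possibly empty. Take $Q=\{\lambda,\mu\}\times\Delta$ and*
$$\Psi_{(\lambda,\eta)}=I,\qquad\Psi_{(\mu,\eta)}=\Pi.$$

*Proof.* Deleting the first $m$ terms of a control changes its function $V$ by a bounded amount. We may therefore take $m=0$.

We first compute $\Theta=\Theta_{(\lambda,\eta),0}$ approximately, for an arbitrary block and control. Let $(y_n,b_n)$ be the sequence that defines $\Theta(c)$. By induction, the first $W$ entries of $y_n$ lie in $\mathbb R_+^d$, and
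$$y_{n+1}=(1-\lambda_n)y_n+\lambda_nS_\eta y_n,\qquad b_{n+1}=(1-\lambda_n)b_n+\lambda_n(\xi_n*b_n),$$
where $\xi_n=\Phi(y_n(L))$.

Let $Z_n$ be the sum of the first $n$ terms of a sequence of independent Bernoulli variables with means $\lambda_0,\lambda_1,\dots$. It has mean $t_n$ and variance $V_\lambda(t_n)$, and $y_n=\mathbb E[S_\eta^{Z_n}]Uc$. For an integer $1\le w<L$, put $q_n(w)=\Pr(L-w\le Z_n<L)$. By (2.3),
$$y_n(L)=O_\eta^{L-W}\sum_aW_a^{-1/2}q_n(W_a)\,c_ae_a.\tag{2.7}$$
In particular, $|\xi_n|\le\varepsilon(B)|c|$.

Fix a coordinate $a$, and let $g_n=(b_{n,a}^2+\xi_{n,a}^2)^{1/2}-b_{n,a}$. Then $0\le g_n\le\varepsilon(B)|c|$ and $b_{n+1,a}=b_{n,a}+\lambda_ng_n$. Hence
$$0\le\lambda_n\xi_{n,a}^2-(b_{n+1,a}^2-b_{n,a}^2)=\lambda_n(1-\lambda_n)g_n^2\le\varepsilon(B)|c|\,(b_{n+1,a}-b_{n,a}).$$
Summing over $n$ and taking square roots, we obtain
$$\Big|\Theta(c)_a-\Big(\sum_n\lambda_n\xi_{n,a}^2\Big)^{1/2}\Big|\le\varepsilon(B)|c|.\tag{2.8}$$

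Define
$$\rho_\lambda(w,L)=\Big(\frac1w\sum_n\lambda_nq_n(w)^2\Big)^{1/2}.$$
Almost surely, the walk $Z_n$ jumps exactly once from each of the sites $L-w,\dots,L-1$. Thus $\sum_n\lambda_nq_n(w)=w$, and $\rho_\lambda\le1$.

Let $0<\gamma<1/2$. The indices $n$ with $t_n\in[L-w+\gamma w,\,L-\gamma w]$ have total step length at least $(1-2\gamma)w-1$. For these indices, Chebyshev's inequality gives $q_n(w)\ge1-V_\lambda(L)/(\gamma w)^2$. As $\gamma$ is arbitrary,
$$\rho_\lambda(w,L)\to1\quad\text{if } w\to\infty\text{ and }V_\lambda(L)/w^2\to0.\tag{2.9}$$

For an upper bound, suppose that $V_\lambda(t)>0$ and $L>w+t+1$. Let $l$ be the first index with $t_l\ge t$. For $n\ge l$, Lemma 1.3 gives $q_n(w)\le w/\sqrt{V_\lambda(t)}$. Counting the jumps made before index $l$ gives $\sum_{n<l}\lambda_nq_n(w)\le w\Pr(Z_l>L-w)$. By Chebyshev's inequality,
$$\rho_\lambda(w,L)^2\le\frac{w}{\sqrt{V_\lambda(t)}}+\frac{V_\lambda(t)+1}{(L-w-t-1)^2}.\tag{2.10}$$

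(a) Take the given $\Phi$, all $W_a=W$, $L=2W$ and $O_i=e^{A_i/W}$. By (2.7), (2.8) and homogeneity, $\Theta(c)$ lies within $\sqrt d\,\varepsilon(B)|c|$ of
$$\rho_\lambda(W,2W)\,\big(0*\Phi(O_\eta^Wc)\big).$$
Let $W\to\infty$. Since $V_\lambda(2W)\le2W$, the scalar factor tends to $1$ for each $\lambda\in\Lambda_0$. Also $O_\eta=I+A_\eta/W+O(W^{-2})$, so $O_\eta^W\to e^{A_\eta}$ uniformly in $\eta$. This proves (2.6).

(b) Let $t\to\infty$ along a sequence on which $V_\lambda(t)/V_\mu(t)\to0$. Put $u=V_\mu(t)$ and $v=V_\lambda(t)+\sqrt u$, so that $v\to\infty$ and $v/u\to0$. Set
$$w=\lceil(uv)^{1/4}\rceil,\qquad w'=\lceil u^{1/2}v^{1/4}\rceil,\qquad L=\lceil t\rceil+3w'.$$
Eventually $w\le w'$. Moreover,
$$V_\lambda(L)\le v+3w'+1=o(w^2),\qquad V_\mu(L)\le u+3w'+1=o(w'^2).$$
By (2.9), each of $\rho_\lambda(w,L)$, $\rho_\lambda(w',L)$ and $\rho_\mu(w',L)$ tends to $1$. By (2.10),
$$\rho_\mu(w,L)^2\le\frac w{\sqrt u}+\frac{u+1}{w'^2}\to0.$$

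Take $O_i=I$ and $\Phi=I$. Let $W_a=w'$ if $\Pi e_a=e_a$, and $W_a=w$ otherwise. By (2.7) and (2.8), $\Theta(c)_a$ lies within $\varepsilon(B)|c|$ of $\rho_\lambda(W_a,L)c_a$ for the control $\lambda$, and of $\rho_\mu(W_a,L)c_a$ for the control $\mu$. This proves (2.6). ∎

The next lemma makes one chain carry out a whole sequence of rules. It controls all starting points, and not only a selected orbit.

**Lemma 2.4.** *Let $\Lambda$ be an at most countable set of controls, and let $(Q_j,\Psi^j)$, $j\ge1$, be realizable rules. Write $\Psi_\nu^{j,l}=\Psi_\nu^l\circ\dots\circ\Psi_\nu^j$ when $\nu\in Q_j\cap\dots\cap Q_l$. There is a chain such that the following hold for each $\nu\in\Lambda\times\Delta$.*

(1) *Suppose there is $\theta\in[0,1)$ such that, for arbitrarily large $j$ and some $l\ge j$, the map $\Psi_\nu^{j,l}$ is defined and satisfies $|\Psi_\nu^{j,l}(c)|\le\theta|c|$ on $\mathbb R_+^d$. Then $\nu$ is strong.*

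(2) *Suppose that $\nu$ belongs to every $Q_j$ and that $\inf_{l\ge j}|\Psi_\nu^{j,l}(e_0)|\ge1/2$ for arbitrarily large $j$. Then some sequence with parameters $\nu$, started at index $0$, does not converge in norm.*

*Proof.* Choose finite sets $\Lambda_j$ increasing to $\Lambda$, and put $n_0=1$. Given $n_{j-1}$, choose $B_j$ satisfying (2.6) for the $j$th rule, with $m=n_{j-1}$ and $\delta=2^{-j}/n_{j-1}$.

Next choose $n_j>n_{j-1}$ so that every $\lambda$-sequence $\{z_n\}_{n\ge m}$ of $R_\eta^{(j)}$ with $\lambda\in\Lambda_j$, $\eta\in\bar\Delta$ and $m\le n_{j-1}$ satisfies
$$\|z_{n_j}-\lim_nz_n\|\le2^{-j}\|z_m\|.\tag{2.11}$$
To see that this is possible, fix one of the finitely many choices of $\lambda$ and $m$. The space $H_j$ is finite-dimensional, so the continuous functions
$$(z_m,\eta)\mapsto\operatorname{dist}(z_n,\{0\}\times\mathbb R_+^d)$$
decrease to $0$ on the compact set $\{\|z_m\|\le1\}\times\bar\Delta$. Dini's theorem, Lemma 1.1(3) and homogeneity give (2.11). The truncation depends only on $B_1,\dots,B_j$, so the induction is well defined.

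For such a sequence $\{z_n\}$, let $\{x_n\}$ be the $\lambda$-sequence of $R_\eta$ with $x_m=\iota_jz_m$. By (2.5) and nonexpansiveness,
$$\|x_{n_j}-\iota_jz_{n_j}\|\le n_j\,\varepsilon(B_{j+1})\|z_m\|\le2^{-j}\|z_m\|.\tag{2.12}$$

Write $[c]_j=\iota_j(0,\dots,0,c)$, and let $j\ge2$ and $\lambda\in\Lambda_j$. We draw two consequences of (2.11) and (2.12).

First, if $m\le n_{j-1}$ and $x_m\in Y_1\oplus\dots\oplus Y_j$, then
$$\|x_{n_j}-[c]_j\|\le2\cdot2^{-j}\|x_m\|\quad\text{for some }c\in\mathbb R_+^d\text{ with }|c|\le\|x_m\|.\tag{2.13}$$

Second, suppose that $\nu\in Q_j$ and $x_{n_{j-1}}=[c]_{j-1}$ with $c\in\mathbb R^d_+$. This point is $\iota_j(0,\dots,0,U_jc,0)$. In the corresponding truncated sequence the first $j-1$ components stay zero, and the limit is $(0,\Theta_{\nu,n_{j-1}}(c))$, where $\Theta$ belongs to $B_j$. Hence
$$\|x_{n_j}-[\Psi_\nu^j(c)]_j\|\le3\cdot2^{-j}|c|.$$
Iterate this estimate, using Lemma 1.1(1). For every $c\in\mathbb R_+^d$ and every sequence with parameters $\nu$ started no later than $n_{j-1}$, we get
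$$\|x_{n_l}-[\Psi_\nu^{j,l}(c)]_l\|\le\|x_{n_{j-1}}-[c]_{j-1}\|+6\cdot2^{-j}|c|,\tag{2.14}$$
whenever $\Psi_\nu^{j,l}$ is defined.

(1) Let $x_m$ have finite support and $\|x_m\|\le1$. For a large $j$ as in the hypothesis, apply (2.13) at level $j-1$ and then (2.14). This gives
$$\|x_{n_l}\|\le\theta|c|+10\cdot2^{-j}\le\theta\|x_{n_{j-1}}\|+14\cdot2^{-j}.$$
Therefore $\lim_n\|x_n\|\le\theta\lim_n\|x_n\|$, and $x_n\to0$. Homogeneity, density and Lemma 1.1(1) extend this to all $x_m\in H$.

(2) Take $j\ge4$ as in the hypothesis with $\lambda\in\Lambda_j$, and let $x_0=[e_0]_{j-1}$. Since $(0,e_0)$ is fixed by $R_\eta^{(j-1)}$, (2.5) gives $\|x_0-R_\eta x_0\|\le\varepsilon(B_j)$. Residuals do not increase, so
$$\|x_{n_{j-1}}-x_0\|\le n_{j-1}\varepsilon(B_j)\le2^{-j}.$$
By (2.14), $\|x_{n_l}\|\ge\frac12-7\cdot2^{-j}>0$ for all $l\ge j$. The weak limit is $0$, so the sequence has no norm limit. ∎

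We can now prove the converse of Theorem 2.1.

**Theorem 2.2.** *Let $N\ge1$ and $k\in[0,1)$. Let $\Lambda$ be an at most countable set of pairwise inequivalent controls, and let $G_\lambda$ be a $G_\delta$ subset of $\Delta$ for each $\lambda\in\Lambda$. Then there are positively homogeneous $k$-strict pseudo-contractions $T_1,\dots,T_N:\ell^2\to\ell^2$, whose only common fixed point is $0$, such that*
$$E(\lambda)=G_\lambda,\quad\forall\lambda\in\Lambda.$$
*This holds both for $K=\ell^2$ and for the restrictions to the closed unit ball. If $\lambda\in\Lambda$ and $\eta\in\Delta\setminus G_\lambda$, then norm convergence already fails for a sequence started at index $0$.*

*Proof.* Fix $\lambda\in\Lambda$ and a nonempty compact set $C\subset\Delta$. We first build a chain for which the pairs in $\Lambda\times\Delta$ that are not strong are exactly those in $\{\lambda\}\times C$.

A *test* is a finite list of realizable rules, applied in order. Let $\Pi_0$ be the projection onto $\mathbb Re_0$. For a linear contraction $\Phi$, "apply $\Phi$" means rule (a) of Lemma 2.3 with all $A_i=0$.

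*The test for the weights.* This test uses $Q=\{\lambda\}\times\Delta$. Let $A_i=e_ie_0^{\mathsf T}-e_0e_i^{\mathsf T}$. Then
$$\omega(\eta):=e^{A_\eta}e_0=(\cos|\eta|)\,e_0+\frac{\sin|\eta|}{|\eta|}\sum_{i=1}^N\eta_ie_i.$$
These are unit vectors, and $\omega$ is injective because $0<|\eta|\le1$. Apply $\Pi_0$, and then rule (a) with these $A_i$ and
$$\Phi(z)=\Big(\max_{\zeta\in C}\langle z,\omega(\zeta)\rangle^+\Big)e_0.$$
The result is $c\mapsto\theta(\eta)c_0e_0$, where $\theta(\eta)=\max_{\zeta\in C}\langle\omega(\eta),\omega(\zeta)\rangle^+$. We have $\theta(\eta)=1$ for $\eta\in C$, and $\theta(\eta)<1$ otherwise.

*The test against $\mu\in\Lambda\setminus\{\lambda\}$.* This test uses $Q=\{\lambda,\mu\}\times\Delta$ and an integer $h\ge2$.

If $(1+V_\mu)/(1+V_\lambda)$ is unbounded, use rule (b) with $\Pi=0$. It is the identity for $\lambda$ and zero for $\mu$.

Otherwise $(1+V_\lambda)/(1+V_\mu)$ is unbounded. Rule (b), with the controls exchanged, gives a filter which is the identity for $\mu$ and $\Pi_0$ for $\lambda$. This filter favours the wrong control. We reverse its effect with the rotation scheme used by Kwiat et al. [13] for interaction-free measurement.

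Let $\Gamma$ rotate the plane of $e_0,e_1$ through the angle $\pi/(2h)$, from $e_0$ towards $e_1$, and fix the other basis vectors. Apply $\Pi_0$. Then apply $\Gamma$ followed by the filter, $h$ times in succession. Finally apply $\Pi_0$ again.

For $\mu$, the vector $c_0e_0$ is turned inside $\mathbb R_+^d$ to $c_0e_1$ and is then annihilated. For $\lambda$, it returns to the $e_0$-axis after each rotation, and the result is $\cos^h(\pi/(2h))\,c_0e_0$.

In both cases, the test is zero for $\mu$, and for $\lambda$ it multiplies each nonnegative multiple of $e_0$ by a factor in $[1-\pi^2/(8h),1]$.

*Combining the tests.* List the tests so that the weight test and the test against each $\mu$ occur infinitely often. Use $h=2^r$ if the $r$th test requires this parameter. Apply Lemma 2.4 to the resulting sequence of rules.

By part (1), the pair $(\mu,\eta)$ is strong if $\mu\ne\lambda$, and $(\lambda,\eta)$ is strong if $\eta\notin C$. For $(\lambda,\eta)$ with $\eta\in C$, the $r$th test multiplies $e_0$ by at least $1-\pi^22^{-r-3}$. Every sufficiently late tail of the product of these factors is at least $1/2$. No rule increases norms, so this bound also holds partway through a test. Part (2) applies, and the required chain is constructed.

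*The general case.* Since $\Delta$ is $\sigma$-compact, each $\Delta\setminus G_\lambda$ is a countable union of compact sets. Construct a chain for each of the resulting pairs $(\lambda,C)$ with $C\ne\emptyset$. Take the Hilbert sum of these chains and of one copy of $\ell^2$ on which all mappings are zero. Every pair is strong on that extra copy. The sum is isometric to $\ell^2$ and carries positively homogeneous nonexpansive mappings $R_1,\dots,R_N$ that fix only $0$.

The iteration acts separately on each summand, where norms do not increase. By dominated convergence, a pair is strong for the sum exactly when it is strong for every summand. Thus $E(\lambda)=G_\lambda$ for the family $\{R_i\}$, and the failures occur from index $0$.

Finally put $T_i=(R_i-kI)/(1-k)$. These are $k$-strict pseudo-contractions with the same fixed points, and
$$kI+(1-k)\sum_i\eta_iT_i=\sum_i\eta_iR_i.$$
This mapping preserves the unit ball, so $P_K$ has no effect for either choice of $K$. By homogeneity, the failing sequences can be scaled into the ball. ∎

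For a single nonexpansive self-mapping ($N=1$, $k=0$) there are no weights to choose, and we speak of strong controls. Theorems 2.1 and 2.2 give the following classification.

**Corollary 2.1.** *For two controls $\lambda$ and $\mu$, the following are equivalent:*

(i) *$\lambda\sim\mu$;*

(ii) *for every nonexpansive self-mapping of a closed convex subset of a Hilbert space that has a fixed point, $\lambda$ is strong if and only if $\mu$ is strong;*

(iii) *for every nonexpansive $R:\ell^2\to\ell^2$ with $F(R)=\{0\}$, if $\lambda$ is strong then $\mu$ is strong.*

*In particular, $\lambda$ is strong for the same mappings as the constant control $1/2$ if and only if*
$$\limsup_{n\to\infty}\frac{\sum_{j<n}\lambda_j^2}{\sum_{j<n}\lambda_j}<1.\tag{2.15}$$

*Proof.* Theorem 2.1 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. If (i) fails, Theorem 2.2 with $G_\lambda=\Delta$ and $G_\mu=\emptyset$ contradicts (iii).

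For the last assertion, note that $V_{1/2}(t)=t/2$ and $V_\lambda(t)\le t$. Since $t_{n+1}-t_n\le1$, we have $\lambda\sim1/2$ exactly when $\liminf_nV_\lambda(t_n)/t_n>0$. This is (2.15). ∎

**Remark 2.1.** In our normalization, the upper restriction on the steps in Rhoades [18] is $\limsup_n\lambda_n<1$. Condition (2.15) is its averaged form. The divergent series condition of [8, 15, 19] admits many further classes. For $\lambda_n=1-(n+2)^{-a}$, the function $V_\lambda(t)$ has order $t^{1-a}$ if $0<a<1$, and order $\log t$ if $a=1$.

Consequently, there is a nonexpansive mapping for which no control satisfying (2.15) is strong, although $\lambda_n=1-1/(n+2)$ is strong. There is another with the opposite behaviour. Also, any set of rational exponents $a\in(0,1]$ is the set of successful rational exponents of some mapping.

**Remark 2.2.** Take $N=2$ and a constant step in $(0,1)$. By Theorem 2.2, there are two nonexpansive mappings of $\ell^2$ for which (1.2) converges in norm from every starting point if and only if $\eta_1$ is irrational. By Theorem 2.1(2) and Baire's theorem, "irrational" cannot be replaced by "rational" in a separable space. By contrast, the weights play no role in the conclusions of either the weak or the strong convergence theorem of [8].

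**Remark 2.3.** Separability cannot be omitted from Theorem 2.1(2). In the last part of the proof of Theorem 2.2, one may take a summand for every singleton $C\subset\Delta\setminus G_\lambda$. This realizes arbitrary subsets $G_\lambda\subset\Delta$ in a possibly nonseparable Hilbert space.
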